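\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Proposition,sibling=thm]{prop}
\declaretheorem[name=Corollary,sibling=thm]{cor}
\declaretheorem[name=Definition,sibling=thm,style=definition]{definition}

\newcommand{\dep}{\mathord{=}}

\title{Unary Approximate Functional Dependencies---\\A Direct Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate functional dependency is one that holds after a given fraction of the rows of a table has been deleted. Fröhlich, Häggblom, Hirvonen and Hirvonen (2026) showed that Väänänen's rules for these dependencies are incomplete in general, but complete for finite sets of unary and one-variable constancy atoms with rational approximations. We give a simpler proof of the completeness theorem: we record in a table which atoms are derivable, and apply the pigeonhole principle to its rows. Like the earlier proof, ours uses one spare variable. We show that this variable is unnecessary if no premise is a constancy atom, and that the theorem can otherwise fail without it. We also extend the theorem to real approximations and give a short proof of the incompleteness result.
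\end{abstract}

\section{Introduction}

The implication problem for Codd's functional dependencies \cite{Codd} is solved by Armstrong's axioms \cite{Armstrong}. The same axioms govern the dependence atoms of dependence logic \cite{Vbook}, which are interpreted in Hodges' team semantics \cite{Hodges}.

Real data often satisfy a dependency only up to a few exceptions. One of the error measures proposed by Kivinen and Mannila \cite{KM} is the fraction of rows that have to be deleted. Väänänen \cite{V} based his approximate dependence atoms on this measure and gave inference rules for them. Fröhlich, Häggblom, Hirvonen and Hirvonen \cite{FHHH} found an entailment that the rules miss, as well as an error in the completeness argument of \cite{V} that affects even unary atoms. They then proved completeness for finite sets of unary and one-variable constancy atoms with rational approximations \cite[Theorem~4.1]{FHHH}.

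Our main purpose is to simplify the proof of that theorem. The proof in \cite{FHHH}, the only one we know of, assigns to each variable its least derivable approximation and encodes these numbers, rescaled, in a team. It then relies on an exact criterion for the truth of every unary atom in this team, and applies the criterion by counting the values in each column. We need neither the least approximations, nor the rescaling, nor the criterion. We put a star in a cell of a table when a corresponding atom is derivable. Each premise then holds after deleting the rows that have a star on its left side but not on its right side, and the pigeonhole principle finds a star that gives the conclusion.

The proof is in Appendix~\ref{app:main} and uses no other result. Separately from it, we shorten the proof of incompleteness, examine the spare variable that both completeness proofs use, and remove the restriction to rational numbers. The model checking results of \cite{FHHH} are not treated here.

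\section{Definitions}\label{sec:def}

We use the notation of \cite{FHHH}. A \emph{team} over a set $D$ of variables is a set of assignments $s\colon D\to M$, also called \emph{rows}. All teams are finite, and the set $M$ of available values is infinite. Let $x$ and $y$ be tuples of variables, with $y$ nonempty. A team satisfies $\dep(x,y)$ if any two of its rows that agree on $x$ also agree on $y$. For empty $x$ this is the \emph{constancy atom} $\dep(y)$.

\begin{definition}[\cite{V}]
For $p\in[0,1]$, a team $X$ satisfies $\dep_p(x,y)$ if deleting at most $p|X|$ rows can make it satisfy $\dep(x,y)$. We call $p$ the \emph{approximation} of the atom.
\end{definition}

We write $\Sigma\models\tau$ if every team over $D$ that satisfies all atoms of $\Sigma$ satisfies $\tau$. As in the proof in \cite{FHHH}, we assume that $D$ has a \emph{spare variable}, that is, one not occurring in $\Sigma\cup\{\tau\}$. Proposition~\ref{prop:spare} describes what happens without this convention.

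\begin{definition}[\cite{V,FHHH}]
System $\mathbf A$ has the following rules.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(A1)] $\dep_0(xy,x)$.
\item[(A2)] $\dep_1(x,y)$.
\item[(A3)] From $\dep_p(x,yv)$ infer $\dep_p(xu,y)$.
\item[(A4)] From $\dep_p(x,y)$ infer $\dep_p(xu,yu)$.
\item[(A5)] From $\dep_p(xu,yv)$ infer $\dep_p(ux,yv)$ and $\dep_p(xu,vy)$.
\item[(A6)] From $\dep_p(x,y)$ and $\dep_q(y,v)$ infer $\dep_{\min\{p+q,1\}}(x,v)$.
\item[(A7)] From $\dep_p(x,y)$ infer $\dep_q(x,y)$, where $p\le q\le 1$.
\end{itemize}
System $\mathbf A^*$ has, in place of A3 and A4, the rule `from $\dep_p(x,y)$ infer $\dep_p(x,xy)$'.
\end{definition}

All these rules are sound. We view derivations as trees, and note that no rule lowers an approximation. A derivation ending in an approximation $t<1$ therefore does not use A2, and each of its A6 steps adds the two approximations. By induction,
\begin{equation}\label{eq:leaves}
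\text{the approximations at its leaves sum to at most $t$.}
\end{equation}
This observation is needed only for Proposition~\ref{prop:missing} and Corollary~\ref{cor:real}.

\section{Missing Rule}

The following example from \cite[Section~3]{FHHH} shows why a completeness theorem for these rules has to be restricted.

\begin{restatable}{prop}{propMissing}\label{prop:missing}
Let $x,y,v_1,v_2,v_3$ be distinct variables and
\[
\Sigma=\{\dep_0(x),\ \dep_{1/8}(x,v_1v_2),\ \dep_{2/8}(x,v_1v_3),\ \dep_{2/8}(v_1,y),\ \dep_0(v_2v_3,y)\}.
\]
Then $\Sigma\models\dep_{5/16}(x,y)$, but neither $\mathbf A$ nor $\mathbf A^*$ derives this atom from $\Sigma$.
\end{restatable}

In \cite{FHHH} the entailment is obtained by sorting the erroneous rows into seven types and optimising over their proportions. We get it from the identity $|P\cup Q|+|P\cap Q|=|P|+|Q|$. This also explains the number $\frac5{16}$: it is half of $\frac18+\frac28+\frac28$.

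\section{Restricted Completeness Theorem}

An atom $\dep_p(x,y)$ with $|y|=1$ is \emph{unary} if $|x|=1$, and a \emph{1-constancy atom} if $x$ is empty. System $\mathbf A^1$ of \cite{FHHH} consists of A1, A2, A3, A6 and A7 restricted to such atoms. Thus A1 gives $\dep_0(x,x)$, and A3 leads from $\dep_p(y)$ to $\dep_p(u,y)$.

\begin{restatable}{thm}{thmMain}\label{thm:main}
Suppose that $\Sigma$ is finite, that all atoms in $\Sigma\cup\{\dep_p(x,y)\}$ are unary or 1-constancy atoms with rational approximations, and that $D$ has a spare variable. Then $\Sigma\models\dep_p(x,y)$ implies $\Sigma\vdash_{\mathbf A^1}\dep_p(x,y)$.
\end{restatable}

For the proof we take a common denominator $N$ and form a team with rows $s_0,\dots,s_{N-1}$. Row $s_i$ has a star at the variable $w$ if $\dep_{i/N}(x,w)$ is derivable, and its own number $i$ otherwise; see Table~\ref{tab:team}. Different rows can then agree only at stars, so every agreement certifies a derivation.

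The ingredients have clear precedents. Rows that carry a common value on a closed set of variables and a private value elsewhere come from the classical construction of Armstrong relations, see \cite{BDFS}. Häggblom \cite{H} combines one classical counterexample for each error level in her treatment of quantity approximate inclusion atoms. Moreover, after renaming values within columns, our team has the same staircase shape as those of \cite{V,FHHH}. The simplification lies in the verification. Since all columns share the star, we never have to determine how many deletions an atom actually requires.

\begin{table}[tb]
\centering
\caption{The team $X$ for $\Sigma=\{\dep_{1/4}(x,w),\dep_{1/4}(w,y)\}$, $p=\frac14$ and $N=4$, an instance also used in \cite{FHHH}. Deleting $s_0$ gives $\dep(x,w)$ and deleting $s_1$ gives $\dep(w,y)$. One deletion cannot give $\dep(x,y)$, since two of $s_0,s_1,s_2$ survive it. The team $Y$ is the variant without the spare variable $z$.}
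\label{tab:team}
\[
\begin{array}{ccccc}
\toprule
X & x & w & y & z\\
\midrule
s_0 & \star & 0 & 0 & 0\\
s_1 & \star & \star & 1 & 1\\
s_2 & \star & \star & \star & 2\\
s_3 & \star & \star & \star & 3\\
\bottomrule
\end{array}
\hspace{2cm}
\begin{array}{cccc}
\toprule
Y & x & w & y\\
\midrule
s_0 & \star & 0 & 0\\
s_1 & \star & \star & 1\\
s_2 & \star & \star & \star\\
s_3 & 3 & 3 & 3\\
\bottomrule
\end{array}
\]
\end{table}

The spare variable serves only to keep the rows distinct. The proof in \cite{FHHH} ends by suggesting that it can be avoided by giving fresh values to repeated rows. This works for unary premises. For constancy premises no construction can work in general, so the theorem has to be read with our convention.

\begin{restatable}{prop}{propSpare}\label{prop:spare}
If $\Sigma$ contains no constancy atom, Theorem~\ref{thm:main} holds without a spare variable. If $\Sigma$ contains a constancy atom, it can fail without one.
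\end{restatable}

Rationality, on the other hand, is inessential. For unary and 1-constancy atoms we thus recover the real approximations considered in \cite{V}.

\begin{restatable}{cor}{corReal}\label{cor:real}
Theorem~\ref{thm:main} remains true if `rational' is replaced by `real'.
\end{restatable}

\section{Conclusion and Future Work}

We proved the restricted completeness theorem by reading derivability itself as a team. The argument also shows where arity matters. Stars at $u_1$ and $u_2$ in row $s_i$ certify $\dep_{i/N}(x,u_1)$ and $\dep_{i/N}(x,u_2)$, but not $\dep_{i/N}(x,u_1u_2)$, because the two sets of exceptions may differ. The proof of Proposition~\ref{prop:missing} suggests that rules for higher arities should keep track of how such sets overlap. We leave open the question, raised in \cite{FHHH}, of whether finitely many rules suffice.

\appendix
\section{Proofs}

\subsection{The missing rule}

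\propMissing*

\begin{proof}
Let $X\models\Sigma$; we may assume that $X$ is nonempty. Let $P$, $Q$ and $R$ be the sets of rows deleted for the second, third and fourth atom. As $x$ is constant, $v_1v_2$ is constant outside $P$ and $v_1v_3$ is constant outside $Q$. So $v_2v_3$, and hence $y$, is constant outside $P\cup Q$. Since $|P|+|Q|<|X|$, some row lies outside both sets, and the two constant values of $v_1$ coincide. So $v_1$ is constant outside $P\cap Q$, and $y$ is also constant outside $(P\cap Q)\cup R$. Now
\[
|P\cup Q|+|(P\cap Q)\cup R|\le |P|+|Q|+|R|\le\tfrac58|X|,
\]
and the smaller of the two sets on the left witnesses $X\models\dep_{5/16}(x,y)$.

By \eqref{eq:leaves}, a derivation of $\dep_{5/16}(x,y)$ would use at most one of the three premises with positive approximation. After setting all approximations to $0$, soundness would show that $\dep(x)$, $\dep(v_2v_3,y)$ and just one of $\dep(x,v_1v_2)$, $\dep(x,v_1v_3)$, $\dep(v_1,y)$ entail $\dep(x,y)$. This is refuted by two rows that agree exactly on $\{x,v_1,v_2\}$, on $\{x,v_1,v_3\}$, or on $\{x\}$, respectively.
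\end{proof}

\subsection{The completeness theorem}\label{app:main}

\thmMain*

\begin{proof}
If $p=1$, use A2. Otherwise choose a common denominator $N$ of the approximations such that $p=m/N$ with $m+2\le N$; twice any common denominator will do. Define $X=\{s_0,\dots,s_{N-1}\}$ by $s_i(z)=i$ for a spare variable $z$, and for all other variables $w$ by
\[
s_i(w)=\begin{cases}
\star & \text{if }\Sigma\vdash_{\mathbf A^1}\dep_{i/N}(x,w),\\
i & \text{otherwise.}
\end{cases}
\]
We count every row as having a star at the empty tuple. Then $X$ has $N$ rows, and two different rows agree exactly where both have a star. By A1 and A7, all rows have a star at $x$.

\emph{The team satisfies $\Sigma$.} Given $\dep_{k/N}(u,v)\in\Sigma$, delete the rows that have a star at $u$ but not at $v$. Two different remaining rows that agree on $u$ have stars at $u$, hence at $v$, so the remainder satisfies $\dep(u,v)$. Let $s_i$ be the first deleted row, if there is one, and let $i+k\le j<N$. Then $\dep_{j/N}(x,v)$ is derivable. Indeed, if $u$ is a variable, the star in $s_i$ gives $\dep_{i/N}(x,u)$, and we use A6 and A7; if $u$ is empty, we use A3 (unless $x$ is empty too) and A7. So $s_j$ has a star at $v$ and is kept. Thus at most $k$ rows are deleted.

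\emph{The conclusion is derivable.} By hypothesis, $X$ now satisfies $\dep(x,y)$ after at most $m$ deletions. Two of the rows $s_0,\dots,s_{m+1}$ survive, say $s_i$ and $s_j$ with $i<j$, so that $i\le m$. They agree on $x$, hence on $y$, and therefore $s_i(y)=\star$. This means that $\Sigma\vdash_{\mathbf A^1}\dep_{i/N}(x,y)$, and A7 gives $\dep_p(x,y)$.
\end{proof}

\subsection{The spare variable and real approximations}

\propSpare*

\begin{proof}
Suppose that $\Sigma$ has no constancy atom and $p<1$. Define the $s_i$ as above, without $z$. If none of them consists only of stars, they are distinct and the proof is unchanged. Otherwise let $s_l$ be the first that does. If $l\le m$, its star at $y$ and A7 give the conclusion. If $l>m$, replace each $s_j$ with $j>l$ by the row with constant value $j$. The $N$ rows are now distinct and still agree only at stars. The new rows have no stars and every premise has a nonempty left side, so the first step of the proof deletes none of them and goes through as before. The second step uses only $s_0,\dots,s_{m+1}$, which are unchanged.

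For the second claim let $D=\{y\}$. A team with $n\ge1$ rows then has $n$ different values of $y$, so $\dep_{1/3}(y)$ forces $n-1\le n/3$, that is, $n=1$. Hence $\dep_{1/3}(y)$ entails $\dep_0(y)$ over $D$. There is no corresponding derivation: the rules are also sound over $\{y,z\}$, where three rows with $y$-values $0,0,1$ refute the entailment.
\end{proof}

\corReal*

\begin{proof}
Let $\Sigma\models\dep_p(x,y)$; by A2 we may assume $p<1$. We use a finiteness observation like the one preceding \cite[Lemma~5]{V}. Since $\Sigma$ is finite, the finite sums of its approximations, with repetitions allowed, take only finitely many values in $[0,1]$. Choose rationals $p',q$ with $p<p'<q<1$ such that none of these values lies in $(p,q]$.

Form $\Sigma'$ by lowering each approximation $r$ in $\Sigma$ to a rational number in $[rp'/q,\,r]$. Then $\Sigma'\models\dep_{p'}(x,y)$, so Theorem~\ref{thm:main} gives a derivation. By \eqref{eq:leaves}, the approximations at its leaves sum to at most $p'$. Restore the original approximations at the leaves taken from $\Sigma'$. The new sum $t$ is at most $q$, hence at most $p$ by the choice of $q$. The same derivation with its A7 steps skipped now yields $\dep_t(x,y)$ from $\Sigma$, and A7 gives $\dep_p(x,y)$.
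\end{proof}

\end{document}
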